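# The Single-Bank Facets of the Ground Holding Problem with Banking Constraints: A Complete Description up to Width Three and Arbitrary Coefficients from Width Four

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Banking constraints require groups of flights in the single-airport ground holding problem to land within windows of prescribed width. Hoffman and Ball showed, under four assumptions, that the banking constraints of their ghost flight and double sum models induce facets. We study all the facets of the ghost flight polytope that involve a single bank, assuming throughout that the last time interval can accept every flight. For widths up to three, we give a complete linear description of the one-bank polytope for arbitrary capacities and scheduled arrival times. Its cumulative flight variables have coefficients 0 and ±1. For each width of four or more, any list of positive integers occurs among the coefficients of a facet of some instance, even under all four assumptions. We also place the ghost flight banking constraints in an exponentially large family. For a bank of width at least two whose flights are available from the first interval, we determine exactly which members are facets, for arbitrary capacities. Facets that couple different banks are not treated.

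## 1. Introduction

When weather reduces the rate at which an airport can accept arrivals, it is cheaper and safer to delay inbound aircraft before takeoff than to let them circle. The ground holding problem (GH) decides which flights wait and for how long. Time is divided into intervals of known landing capacity, and each flight is given an interval no earlier than its scheduled one. For one airport, this is a transportation problem. GH goes back to Odoni [10]. Bertsimas and Stock Patterson [2] treated a network version, using the cumulative variables that we employ below.

Hub operations add a side condition. The flights that feed a common set of connections form a *bank*, and they must land within $w$ consecutive intervals, where $w$ is the *width* of the bank. The resulting problem is denoted GHB. Hoffman and Ball [6] (see also [5]) compared five integer programs for GHB. Their main theorem is that the banking constraints of two of them, the double sum model and the ghost flight model, represent facets. It rests on four assumptions, which we recall in section 3. We know of no later work that extends it.

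That theorem does not say which other facets a bank generates, nor what happens when the assumptions fail. We keep only the first assumption, that the last interval can accept all flights, as a standing one, and prove the following.

- For $w\ge2$, the facets of the ghost flight polytope that involve one bank are exactly the facets of the polytope of that bank alone (Theorem 1).
- The ghost flight banking constraints belong to a family indexed by a set of flights and a set of intervals. If the flights of the bank are available from the first interval, we compute the dimension of the face of every member, for arbitrary capacities (Theorem 2). This also settles the unit capacity case raised in [6] for these constraints. For a double sum constraint, we need hypotheses only on the two windows it concerns (Theorem 3).
- For $w\le3$, we describe the one-bank polytope completely, for all capacities and scheduled arrival times (Theorem 4). Three is the width used in the four constructed data sets of [6].
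- For every $w\geq4$, the facet coefficients are unrestricted (Theorem 5). Thus the small coefficients of Theorem 4 stop exactly at width three.

The one-bank polytope is the convex hull of a union of transportation polytopes, each tagged with an indicator variable. Balas [1] gave an extended formulation for any such union, and it is our starting point in Lemma 1. Descriptions without the extra variables have been studied by Vielma [11], Huchette and Vielma [7], and Kis and Horváth [8]. The last of these characterize the facets by cuts when the union has a certain network representation. The family in Theorem 2 is of this cut type, but we use no network representation, and Theorem 5 shows that the family is not complete. Lemma 2 is a weighted analogue of Hall's condition for list multicolorings of paths [3]. Theorem 5 is in the spirit of the universality theorem of De Loera and Onn [4] for three-way transportation polytopes, although its construction is different.

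Section 2 presents the models, section 3 contains the polyhedral results, and section 4 closes the paper. Three proofs are deferred to the appendices. Nothing in the analysis is specific to aircraft: it applies to any unit jobs that share capacitated periods and must be processed close together.

## 2. Models of GHB

Let $F$ be the set of flights and $1,\dots,T$ the time intervals, with $T\ge2$. Flight $f$ is scheduled for interval $a_f\le T$, and interval $t$ has integer capacity $b_t\ge0$. We write $b(U)=\sum_{t\in U}b_t$. The binary variable $X_{ft}$ assigns $f$ to $t$, and $W_{ft}=\sum_{u\le t}X_{fu}$. Every model contains

$$\sum_{t=1}^T X_{ft}=1,\qquad X_{ft}\ge0,\qquad X_{ft}=0\ \text{ for } t<a_f, \tag{2.1}$$

$$\sum_{f\in F}X_{ft}\le b_t. \tag{2.2}$$

The banks are disjoint. We write the remaining constraints for one bank $\Phi$, with $n\ge1$ flights and width $w$; a model contains them for every bank. *Window* $s$ is the set $I_s=\{s,\dots,s+w-1\}\cap\{1,\dots,T\}$. A *schedule in window* $s$ assigns the flights of $\Phi$ to intervals of $I_s$ subject to (2.1) and (2.2). The first two models are from [6].

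**Formulation 1: XSS (the Double Sum model)**

$$W_{ft}\le W_{g,t+w-1}\qquad\text{for distinct } f,g\in\Phi,\ \ 1\le t\le T-w. \tag{2.3}$$

**Formulation 2: XGF (the Ghost Flight model)**

The binary variable $Z_s$ selects window $s$, and $V_t=\sum_{s\le t}Z_s$. The constraints are

$$\sum_{s=1}^T Z_s=1,\qquad Z_s\ge0, \tag{2.4}$$

$$W_{ft}\le V_t\qquad\text{for } f\in\Phi,\ 1\le t<T, \tag{2.5}$$

$$V_{t-w+1}\le W_{ft}\qquad\text{for } f\in\Phi,\ w\le t<T. \tag{2.6}$$

**Formulation 3: XIF (the Idle Flight model)**

The slots of the selected window that the bank leaves unused also lie in that window. We treat them as one more flight, indexed by $0$, and put $\Phi^+=\Phi\cup\{0\}$. Let $Z_{fs}=Z_s$ for $f\in\Phi$, and let

$$Z_{0s}=(b(I_s)-n)Z_s,\qquad X_{0t}=b_t\sum_{s=t-w+1}^{t}Z_s-\sum_{f\in\Phi}X_{ft}.$$

These are abbreviations, so no variables are added. We take $b$, $X$ and $Z$ to be zero outside the horizon. For $f\in\Phi^+$, let $W_{ft}$ and $V_{ft}$ be the cumulative sums of $X_{ft}$ and $Z_{ft}$. Equations (2.1) and (2.4) give $W_{fT}=V_{fT}$ for all $f\in\Phi^+$.

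The model XIF consists of (2.1), (2.2), (2.4) and

$$X_{ft}\ge0,\quad Z_{ft}\ge0,\quad V_{f,t-w+1}\le W_{ft}\le V_{ft}\qquad\text{for } f\in\Phi^+,\ 1\le t\le T, \tag{2.7}$$

with two more families when $w=3$. Put

$$\lambda_{fs}=V_{fs}-W_{fs},\qquad \delta_{fs}=V_{fs}-W_{f,s+1}.$$

The first family is

$$\sum_{f\in S}\delta_{fs}\le b_{s+2}Z_s\qquad\text{for } S\subseteq\Phi^+,\ 1\le s\le T-2. \tag{2.8}$$

For the second, let $1\le i\le j\le T-2$, write $[i,j]=\{i,\dots,j\}$, and let $\mathbf 1$ denote an indicator function. A *pattern* for $[i,j]$ is a pair $(C,D)$ of sets of integers with $C\subseteq[i,j+1]$ and

$$|C\cap\{s,s+1\}|\ \ge\ \mathbf 1_{[i,j]}(s)+\mathbf 1_D(s)\qquad\text{for every integer } s.$$

Each choice of a pattern $(C_f,D_f)$ for every $f\in\Phi^+$ gives a *chain constraint*

$$\sum_{s=i}^{j}b_{s+2}Z_s\ \le\ \sum_{f\in\Phi^+}\Big(\sum_{e\in C_f}\lambda_{fe}-\sum_{s\in D_f}\delta_{fs}\Big). \tag{2.9}$$

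## 3. Polyhedral Results

We use the terminology of [9] and the following notation.

- $GHB_1^C$ is the convex hull of the integer solutions of XSS.
- $GHB_2^C$ is the convex hull of the integer solutions of XGF.
- $Q$, the *one-bank polytope*, is $GHB_2^C$ for the instance in which all flights outside $\Phi$ are deleted.

The assumptions of [6] are as follows.

**Assumption 1.** $b_T>|F|$. (The choice $b_T=|F|$ made in [6] gives the same integer solutions.)

**Assumption 2.** $b(I_s)>n$ for all $s$. (The report version of [6] displays a sum over $w+1$ intervals but describes it as a sum over $w$ intervals. We use $w$.)

**Assumption 3.** $b_t\ge2$ for all $t$.

**Assumption 4.** $a_f=1$ for all $f\in\Phi$.

Assumption 1 is always in force. The others are used only where stated.

### 3.1 Reduction to One Bank

The *parking point* assigns every flight, and every ghost flight, to interval $T$. It meets (2.3), (2.5) and (2.6) at equality.

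**Theorem 1:** (a) If an inequality in the variables of $\Phi$ represents a facet of $GHB_2^C$, then it represents a facet of $Q$. The converse holds when $w\ge2$.

(b) Every facet of $GHB_2^C$ through the parking point is represented by an inequality in the variables of one bank, or by $X_{ft}\ge0$ for a non-bank flight $f$.

**Proof:** Divide the variables into blocks, one for each bank and one for each non-bank flight. Let $Q_l$ be the polytope of block $l$ alone; for a non-bank flight it is a simplex. Then $GHB_2^C\subseteq\prod_lQ_l$. Any point of one $Q_l$ extends to a point of $GHB_2^C$ by parking the other blocks. Hence $\dim GHB_2^C=\sum_l\dim Q_l$, and the cone of $GHB_2^C$ at the parking point is the product of the cones of the $Q_l$. A facet of a product of cones comes from a facet of one factor, which proves (b).

Now let a valid inequality represent the face $G$ of $Q$. Its face in $GHB_2^C$ lies in the product of $G$ with the other $Q_l$, which gives the first half of (a). The face has the full dimension of this product if $G$ contains a point with all flights of $\Phi$ in interval $T$, because any other block can then be varied freely.

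Since $Z_T=1$ forces the bank to be parked, $Q$ is a pyramid whose apex is the parking point and whose base is given by $Z_T=0$. Every facet of $Q$ contains the apex or is the base. If $w\ge2$, the base contains the point with $Z_{T-1}=1$ and all flights in interval $T$. This proves the converse. •

The same cone argument applies to $GHB_1^C$. A facet for one bank that contains the parking point is a facet for the whole instance.

### 3.2 Which Banking Constraints Are Facets

Let $S\subseteq\Phi$ have $k\ge1$ flights, let $U$ be a set of intervals, and put $c_s=b(I_s\cap U)$. The *subset constraint*

$$\sum_{f\in S}\sum_{t\in U}X_{ft}\ \le\ \sum_{s=1}^T\min\{k,c_s\}\,Z_s \tag{3.1}$$

is clearly valid. When capacities are positive and $k=1$, the choices $U=[1,t]$ and $U=[t+1,T]$ give (2.5) and (2.6).

Discard the intervals of capacity zero from all sets. Call window $s$ *feasible* if $b(I_s)\ge n$ and *loose* if $b(I_s)>n$. Define

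$$A_s=\begin{cases}I_s\cap U,&c_s\ge k\\ I_s,&c_s<k,\end{cases}\qquad B_s=\begin{cases}I_s\setminus U,&c_s\le k\\ I_s,&c_s>k.\end{cases}$$

For a family $E=(E_s)$, consider the hypergraph whose vertices are the intervals of positive capacity and whose edges are the sets $E_s$ with $s$ feasible. Let $\kappa(E)$ be its number of connected components. Define $\kappa^*(E)$ in the same way, using loose windows only. Write $A\cap B$ for the family $(A_s\cap B_s)$, and put $d_0=(n-1)\kappa(I)+\kappa^*(I)$.

**Theorem 2:** Under Assumption 4, and for arbitrary capacities, the face of $Q$ represented by (3.1) has codimension

$$\begin{cases}(k-1)\kappa(A)+(n-k-1)\kappa(B)+\kappa(A\cap B)+\kappa^*(B)-d_0,&k<n\\[2pt] (n-1)\kappa(A)+\kappa^*(A\cap B)-d_0,&k=n.\end{cases}$$

If $w\ge2$, then (3.1) represents a facet of $GHB_2^C$ if and only if this number is one.

**Proof:** In a feasible window $s$, add $b(I_s)-n$ idle items to the flights, so that every schedule fills all slots. Let $G_s$ be the set of schedules that meet (3.1) at equality. These are exactly the schedules in which the flights of $S$ use $A_s$ and all other items use $B_s$. Call such item–interval pairs *allowed*. The set $G_s$ is nonempty, and permuting slots and items shows that every allowed pair occurs in some member of it.

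For a set of points, let lin denote the span of their differences. Different windows have different $Z$-vectors. Hence the dimension of the face is the number of feasible windows, less one, plus $\dim\sum_s\operatorname{lin}G_s$. We compute the orthogonal complement $N$ of this sum. It consists of the arrays $\alpha=(\alpha_{ft})$ for which $\alpha\cdot X$ is constant on each $G_s$. Give idle items the zero row.

We claim that $\alpha\cdot X$ is constant on $G_s$ if and only if, for any two items $f$ and $g$, the difference $\alpha_f-\alpha_g$ is constant on the intervals allowed for both.

The convex hull of $G_s$ is a transportation polytope with a point that is positive on all allowed pairs. So $\alpha\cdot X$ is constant on it exactly when $\alpha_{ft}=\beta_f+\mu_t$ on the allowed pairs, for some $\beta$ and $\mu$. This implies the condition on differences. Conversely, $A_s$ and $B_s$ are nested if $c_s\ne k$, and we take for $\mu$ the row of an item whose allowed set is $I_s$. If $c_s=k$ they are disjoint, and we use one row on each nonempty set. This proves the claim.

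Suppose $k<n$, and fix $f_0\in S$ and $g_0\in\Phi\setminus S$. By the claim, $\alpha\in N$ if and only if the following hold.

1. For $f\in S\setminus\{f_0\}$, the row $\alpha_f-\alpha_{f_0}$ is constant on $A_s$ for each feasible $s$.
2. For $g\in\Phi\setminus(S\cup\{g_0\})$, the row $\alpha_g-\alpha_{g_0}$ is constant on $B_s$ for each feasible $s$.
3. The row $\alpha_{f_0}-\alpha_{g_0}$ is constant on $A_s\cap B_s$ for each feasible $s$.
4. The row $\alpha_{g_0}$ is constant on $B_s$ for each loose $s$.

The conditions for all other pairs of items follow by adding and subtracting these. The $n$ listed rows are an invertible linear function of $\alpha$, so

$$\dim N=(k-1)\kappa(A)+(n-k-1)\kappa(B)+\kappa(A\cap B)+\kappa^*(B).$$

If $k=n$, conditions 2–4 are replaced by the condition that $\alpha_{f_0}$ be constant on $A_s\cap B_s$ for each loose $s$. Then $\dim N=(n-1)\kappa(A)+\kappa^*(A\cap B)$.

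The choice $S=\Phi$, $U=\emptyset$ gives the face $Q$ itself, for which $\dim N=d_0$. Subtracting proves the formula, and Theorem 1 gives the last statement. •

Suppose in addition that $w\ge2$, Assumption 2 holds and all capacities are positive. Then $d_0=n$, so the affine hull of $Q$ is given by the assignment equations in (2.1) and (2.4). The codimension becomes

$$(k-1)(\kappa(A)-1)+(n-k)(\kappa(B)-1)+\kappa(A\cap B)-1. \tag{3.2}$$

**Corollary 1:** Let $w\ge2$ and $n\ge2$, let Assumptions 2 and 4 hold, and let all $b_t\ge1$. The following statements concern facets of $GHB_2^C$.

(a) Let $w\le t<T$, and let $U$ be $[1,t]$ or $[t+1,T]$. Let $c^-$ and $c^+$ be the least and greatest $c_s$ over the windows that contain both $t$ and $t+1$. Then (3.1) represents a facet if and only if

$$(k=1\text{ or }k>c^-)\quad\text{and}\quad(k=n\text{ or }k<c^+).$$

(b) Constraint (2.5) fails to represent a facet exactly when $b_t=1$ and either $w=2$ or $t=1$. Constraint (2.6) fails exactly when $w=2$ and $b_{t+1}=1$.

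(c) Let $w=3$, let $b_t=b$ for $t<T$, and let $b<k<2b$. If $U=\{i,i+2,\dots,j\}$ with $4\le i<j\le T-3$, then (3.1) represents a facet.

**Proof:** No set $A_s\cap B_s$ meets both $U$ and its complement. A window that lies inside $U$ or outside $U$ has $A_s=B_s=I_s$.

(a) Such windows connect $[1,t]$ and connect $[t+1,T]$, so $\kappa(A\cap B)=2$. For a window containing $t$ and $t+1$, the set $A_s$ joins the two parts exactly when $c_s<k$, and $B_s$ joins them exactly when $c_s>k$. Apply (3.2).

(b) For $t\ge w$, use (a) with $k=1$. It remains to treat (2.5) with $t<w$. If $c_1>1$, then $A_1\cap B_1=[1,t]$ and $B_1=I_1$, so (3.2) equals one. Otherwise $t=1$ and $b_1=1$. Interval 1 is then isolated in both $B$ and $A\cap B$, so (3.2) is at least two.

(c) If $u,u+2\in U$, window $u$ has $A_u\cap B_u=\{u,u+2\}$ and $B_u=I_u$. If $u\in U$, window $u-1$ has $A_{u-1}\cap B_{u-1}=\{u-1,u+1\}$ and $A_{u-1}=I_{u-1}$. Together with the windows outside $U$, these give $\kappa(A\cap B)=2$ and $\kappa(A)=\kappa(B)=1$. •

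Under Assumption 3, part (b) is the ghost flight half of the theorem of Hoffman and Ball. Assumption 4 can be dropped for constraints that act late enough.

**Corollary 2:** Let $w\ge2$, let the $a_f$ be arbitrary, and put $a=\max_{f\in\Phi}a_f$. Suppose that $U$ contains all or none of the intervals up to $a+w-2$. If (3.1) represents a facet for the bank on the shortened horizon $[a,T]$, to which Theorem 2 applies, then it represents a facet of $GHB_2^C$.

**Proof:** Every schedule in a window $s<a$ meets (3.1) at equality. Restoring these windows adds the same subspace to the two sums of linear spaces that were compared in Theorem 2. The codimension cannot increase, and the face remains proper. Apply Theorem 1. •

For the double sum model, Assumptions 2–4 are needed only locally.

**Theorem 3:** Let $w\ge2$ and fix a constraint (2.3). Suppose that $a_h\le t$ for all $h\in\Phi$, that windows $t$ and $t+1$ are loose, that $b_t,b_{t+w}\ge2$, and that $b_u\ge1$ for $t<u<t+w$. Then the constraint represents a facet of $GHB_1^C$.

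**Proof:** See Appendix A. •

### 3.3 Widths up to Three

We begin with the extended formulation of Balas [1], written with the idle flight as its slack.

**Lemma 1:** A point $(X,Z)$ satisfying (2.1) and (2.4) lies in $Q$ if and only if there are numbers $y_{fst}\ge0$, for $f\in\Phi^+$ and all integers $s\le t\le s+w-1$, such that

$$\sum_ty_{fst}=Z_{fs},\qquad\sum_sy_{fst}=X_{ft},\qquad\sum_{f\in\Phi^+}y_{fst}=b_tZ_s. \tag{3.3}$$

**Proof:** At an integer point with $Z_s=1$, let $y_{fst}=X_{ft}$ and set the entries of other windows to zero. Convex combinations give necessity.

Conversely, $y$ vanishes outside the horizon and in windows with $Z_s=0$. If $Z_s>0$, the numbers $y_{fst}/Z_s$, $f\in\Phi$, satisfy the transportation constraints of window $s$. They therefore form a convex combination of schedules in that window. Weighting the windows by $Z_s$ recovers $(X,Z)$. •

**Lemma 2:** Let $d_1,\dots,d_\ell\ge0$, and let $u_{fe}\ge0$ for $f\in\Phi^+$ and $1\le e\le\ell+1$. Suppose that

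$$\sum_{s=i}^jd_s\le\sum_{f\in\Phi^+}\sum_{e\in C_f}u_{fe} \tag{3.4}$$

whenever $1\le i\le j\le\ell$ and each $C_f\subseteq[i,j+1]$ meets $\{s,s+1\}$ for all $s\in[i,j]$. Then there are $r_{fs}\ge0$, with $r_{f0}=r_{f,\ell+1}=0$, such that $\sum_fr_{fs}=d_s$ for $1\le s\le\ell$ and $r_{f,e-1}+r_{fe}\le u_{fe}$ for all $f$ and $e$.

**Proof:** See Appendix B. •

**Theorem 4:** Let the capacities and scheduled arrival times be arbitrary.

(a) If $w\le2$, then $Q$ is described by (2.1), (2.4) and (2.7).

(b) If $w=3$, then $Q$ is described by (2.1), (2.4) and (2.7)–(2.9). These constraints can be separated in $O(nT^2)$ arithmetic operations.

(c) If $w\le3$, every facet of $Q$ has a representation $\alpha\cdot X+\gamma\cdot Z\le\nu$ with $\alpha_{f,t+1}-\alpha_{ft}\in\{0,\pm1\}$ for all $f\in\Phi$ and $1\le t<T$.

**Proof:** Constraints (2.7) follow from the first two equations of (3.3), so they are valid. We will use the fact that the array $M_{st}=b_tZ_s$, $s\le t\le s+w-1$, has row sums $\sum_{f\in\Phi^+}Z_{fs}$ and column sums $\sum_{f\in\Phi^+}X_{ft}$.

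*Proof of (a).* If $w=1$, then (2.7) gives $X_{fs}=Z_{fs}$, and we take $y_{fss}=Z_{fs}$. If $w=2$, take

$$y_{fss}=W_{fs}-V_{f,s-1},\qquad y_{f,s,s+1}=V_{fs}-W_{fs}.$$

These numbers are nonnegative and satisfy the first two equations of (3.3). An array with two diagonals is determined by its row and column sums, so $\sum_fy_f=M$. Lemma 1 applies.

*Proof of (b).* For $w=3$, the first two equations of (3.3) imply

$$\lambda_{fs}=y_{f,s-1,s+1}+y_{f,s,s+1}+y_{f,s,s+2},\qquad\delta_{fs}=y_{f,s,s+2}-y_{f,s+1,s+1}. \tag{3.5}$$

The same formulas express $\sum_f\lambda_{fs}$ and $\sum_f\delta_{fs}$ in terms of $M$.

For a point of $Q$, put $q_{fs}=y_{f,s,s+2}$. Then

$$q_{fs}\ge\delta_{fs}^+,\qquad q_{f,s-1}+q_{fs}\le\lambda_{fs},\qquad\sum_{f\in\Phi^+}q_{fs}=b_{s+2}Z_s, \tag{3.6}$$

where $\delta^+=\max\{\delta,0\}$. This gives (2.8). For any pattern $(C,D)$, it also gives

$$\sum_{e\in C}\lambda_{fe}\ \ge\ \sum_s|C\cap\{s,s+1\}|\,q_{fs}\ \ge\ \sum_{s=i}^jq_{fs}+\sum_{s\in D}\delta_{fs}.$$

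Summing over $f$ proves (2.9).

Conversely, let $(X,Z)$ satisfy the listed constraints. We first construct a solution of (3.6). Outside $1\le s\le T-2$, we have $\delta_{fs}\le0$ and $b_{s+2}Z_s=0$. Outside $1\le s\le T-1$, we have $\lambda_{fs}=0$. Define

$$d_s=b_{s+2}Z_s-\sum_{f\in\Phi^+}\delta_{fs}^+,\qquad u_{fe}=\lambda_{fe}-\delta_{f,e-1}^+-\delta_{fe}^+.$$

By (2.8), $d_s\ge0$. Expanding the two positive parts gives

$$u_{fe}=\min\{\lambda_{fe},\ Z_{fe},\ X_{f,e+1},\ W_{f,e+1}-V_{f,e-1}\},$$

which is nonnegative by (2.7).

Take sets $C_f$ as in Lemma 2, with $\ell=T-2$. The number

$$\varepsilon_{fs}=|C_f\cap\{s,s+1\}|-\mathbf 1_{[i,j]}(s)$$

is zero or one for every $s$. Inequality (3.4) rearranges to

$$\sum_{s=i}^jb_{s+2}Z_s\le\sum_{f\in\Phi^+}\Big(\sum_{e\in C_f}\lambda_{fe}-\sum_s\varepsilon_{fs}\delta_{fs}^+\Big).$$

This is the chain constraint with $D_f=\{s:\varepsilon_{fs}=1,\ \delta_{fs}>0\}$. Lemma 2 therefore supplies $r$. Set $q_{fs}=r_{fs}+\delta_{fs}^+$ for $1\le s\le T-2$ and $q_{fs}=0$ otherwise. Then (3.6) holds for all integers $s$.

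Now put

$$y_{fss}=q_{f,s-1}-\delta_{f,s-1},\qquad y_{f,s,s+1}=\lambda_{fs}-q_{f,s-1}-q_{fs},\qquad y_{f,s,s+2}=q_{fs}.$$

These numbers are nonnegative by (3.6). Row $s$ sums to $\lambda_{fs}-\delta_{f,s-1}=Z_{fs}$, and column $t$ sums to $\lambda_{f,t-1}-\delta_{f,t-1}=X_{ft}$. The arrays $\sum_fy_f$ and $M$ agree on the last diagonal by (3.6), and hence on the other two by (3.5). Lemma 1 shows that $(X,Z)\in Q$.

To separate, first check (2.1), (2.4), (2.7) and $d_s\ge0$. The most violated chain constraint for $[i,j]$ is then found by choosing each $C_f$ of least $u$-weight. For fixed $f$ and $i$, dynamic programming along the path finds these weights for all $j$ in $O(T)$ operations.

*Proof of (c).* Write a listed inequality as

$$\sum_{f\in\Phi^+}\sum_t\eta_{ft}W_{ft}+(\text{terms in }Z)\ge0.$$

Up to terms in $Z$, we have $W_{0t}=-\sum_{f\in\Phi}W_{ft}$. So for $f\in\Phi$ and $t<T$, the coefficient of $W_{ft}$ is $\eta_{ft}-\eta_{0t}$. Up to sign, this is $\alpha_{f,t+1}-\alpha_{ft}$.

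It suffices to show that, for each $t$, the $\eta_{ft}$ all lie in $\{0,1\}$ or all lie in $\{0,-1\}$. This is immediate for (2.7) and (2.8). For (2.9), we have $\eta_{ft}=\mathbf 1_{D_f}(t-1)-\mathbf 1_{C_f}(t)$. If $t\le j+1$, the definition of a pattern shows that $t-1\in D_f$ implies $t\in C_f$. If $t>j+1$, then $t\notin C_f$. •

**Corollary 3:** If every bank has width at most three, then the constraints of XIF represent every facet of $GHB_2^C$ that involves a single bank, and every facet through the parking point.

**Proof:** Combine Theorems 1 and 4. •

The new constraints do cut off points of the XGF relaxation. Suppose that $1\le b_t<n$ and that all flights of the bank are available at $t$. Put weight $1/n$ on landing the bank and its ghost flight in interval $t$, and the remaining weight on parking. This point satisfies the relaxation of XGF but has $X_{0t}<0$.

Chains of unbounded length are also needed. In Corollary 1(c), the coefficient of $W_{ft}$, $f\in S$, is nonzero for $2|U|$ consecutive values of $t$. These coefficients are unique up to scale, and a constraint (2.7) or (2.8) involves at most two values of $t$.

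### 3.4 Widths of Four and More

**Theorem 5:** Let $w\ge4$, let $N_1,\dots,N_r$ be positive integers, and put $\Lambda=\sum_j\log_2(2N_j)$. There is an instance with the following properties.

1. It consists of one bank of width $w$, satisfies Assumptions 1–4, and has $b_1=\dots=b_{T-1}$.
2. Its size is $T=O(w\Lambda)$ and $n=O(w^3\Lambda^3)$.
3. There are distinct flights $f_j$ and intervals $t_j$ such that each of $GHB_1^C$ and $GHB_2^C$ has a facet whose flight coefficients satisfy
$$\alpha_{f_j,t_j+1}-\alpha_{f_j,t_j}=\theta N_j\qquad(1\le j\le r)$$
in every representation, with $\theta>0$ depending only on the scaling.

**Proof:** See Appendix C. •

After scaling and subtracting assignment equations, the numbers $N_j$ are themselves coefficients of the facet. Taking $(N_1,N_2)=(1,2^d)$ shows that, for each fixed $w\ge4$, some facets have a coefficient of size $2^{\Omega(T)}$ in every integer representation. In particular, Theorem 4(c) fails at every width above three.

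## 4. Closing Remarks

The banking constraints of Hoffman and Ball are the simplest members of a large class of single-bank facets. For widths one and two, the one-bank polytope is obtained by imposing the same constraints on the idle capacity. Width three requires the two further families (2.8) and (2.9). From width four on, the coefficients can be arbitrary.

The description in Theorem 4 is complete, but we do not claim that it is irredundant. Theorem 5 concerns the original variables only, since Lemma 1 gives a polynomial extended formulation at every width. Its banks are also large, so small banks of greater width may still admit a simple description.

We have not treated facets that couple a bank with other flights through the shared capacities. Those facets, and a computational comparison of XIF with XGF, are natural next steps.

## Appendix A

**Proof of Theorem 3:** By the remark after Theorem 1, we may assume that $\Phi$ is the whole instance. Use the coordinates $W_{hu}$, with unit vectors $e_{hu}$. Let $G$ be the face of (2.3), and let $E$ be the span of the $e_{hu}$ with $h\in\Phi$ and $t\le u\le t+w-1$.

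Every schedule in window $t$ with $f$ in interval $t$ lies on $G$. After $f$ is placed, each interval of that window still has a slot, and more than $n-1$ slots remain. For $h\ne f$ and $t\le u\le t+w-2$, we can therefore put $h$ in interval $u$ and leave a slot free in $u+1$. Moving $h$ to that slot shows that $e_{hu}\in\operatorname{lin}G$.

In the same way, schedules in window $t+1$ with $g$ in interval $t+w$ give $e_{hu}\in\operatorname{lin}G$ for $h\ne g$ and $t+1\le u\le t+w-1$.

We now have all generators of $E$ except $e_{ft}$ and $e_{g,t+w-1}$. The difference between one schedule of each kind is $e_{ft}+e_{g,t+w-1}$ plus generators already found. Hence $E\subseteq\operatorname{lin}G+\mathbb Re_{ft}$.

Consider an integer solution outside $G$. In it, $f$ lands after $t$ and $g$ lands before $t+w$. There are two cases.

*Case 1: some flight lands by interval $t$.* Move $f$ to $t$, exchanging it with a flight there if $t$ is full.

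*Case 2: every flight lands after interval $t$.* Move $g$ to $t+w$, exchanging it with a flight there if $t+w$ is full.

In both cases the bank still fits in a window, and no flight is moved before $t$. The new solution lies on $G$ and differs from the old one by a vector of $E$. Thus the polytope lies in $\operatorname{aff}G+\mathbb Re_{ft}$.

A schedule in window $t$ with $f$ in interval $t+1$ is not on $G$. So $G$ is proper, and it is a facet. •

## Appendix B

**Proof of Lemma 2:** Suppose that no such $r$ exists. By Farkas' lemma, there are numbers $c_s$ and $\pi_{fe}\ge0$ with

$$\pi_{fs}+\pi_{f,s+1}\ge c_s\quad\text{for all }f,s,\qquad\sum_sc_sd_s>\sum_{f,e}\pi_{fe}u_{fe}.$$

Since $d\ge0$ and $\pi\ge0$, we may replace each $c_s$ by its positive part.

Fold the path onto the real line by setting $P_1=0$ and $P_{s+1}=P_s+(-1)^sc_s$. Let $J_s$ be the segment between $P_s$ and $P_{s+1}$. Let $K_{fe}$ be the segment between $P_e$ and $P_e+(-1)^e\pi_{fe}$.

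The segments $K_{fs}$ and $K_{f,s+1}$ start at opposite ends of $J_s$ and point toward each other. Their lengths add to at least $c_s$, so they cover $J_s$.

Fix a real number $\xi$, and split $\{s:\xi\in J_s\}$ into maximal runs $[i,j]$. For each run, the sets $C_f=\{e\in[i,j+1]:\xi\in K_{fe}\}$ are admissible in (3.4). The sets $[i,j+1]$ of different runs are disjoint. Adding the inequalities (3.4) and using $u\ge0$, we obtain

$$\sum_{s:\ \xi\in J_s}d_s\ \le\sum_{(f,e):\ \xi\in K_{fe}}u_{fe}.$$

Integrating over $\xi$ gives $\sum_sc_sd_s\le\sum_{f,e}\pi_{fe}u_{fe}$, a contradiction. •

## Appendix C

**Proof of Theorem 5:** Let $m=w-1\ge3$. We encode the numbers $N_j$ in a planar configuration that is rigid up to scale. We then build a valid inequality whose tight solutions force the dual prices of the windows to reproduce this configuration.

**STEP 1: A rigid list of points.**

For each $N_j$ in turn, list the points $(0,1),(1,0)$. Then, following the binary digits of $N_j$, extend the list by the moves

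$$\text{doubling: }(v,0)\to(0,v)\to(v,v)\to(2v,0),\qquad\text{increment: }(v,0)\to(v,1)\to(v+1,0),$$

until $(N_j,0)$ is reached. Let $(x_i,y_i)$, $1\le i\le K$, be the whole list, and put $z_i=x_i+y_i>0$. Note that $K=O(\Lambda)$.

Call $i<j$ *$x$-linked* if $x_i=x_j>0$ and every $x_l$ with $i<l<j$ is either zero or at least $x_i$. Define $y$-links and $z$-links in the same way.

*Claim.* Let real numbers $x_i',y_i',z_i'$ satisfy $z_i'=x_i'+y_i'$. Suppose that they vanish wherever the corresponding unprimed numbers vanish, and that linked coordinates are equal. Then $(x_i',y_i')=\theta(x_i,y_i)$ for all $i$, where $\theta=y_1'$.

All points with $y_i=1$ are $y$-linked to each other, so they have $y_i'=\theta$. This settles every occurrence of $(0,1)$. For the other points, proceed along the list. Two of the three coordinates are always already determined:

- The points $(1,0)$, $(0,v)$, $(2v,0)$ and $(v+1,0)$ have a zero coordinate and are $z$-linked to their predecessors.
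- The point $(v,v)$ is $y$-linked to $(0,v)$, and it is $x$-linked to $(v,0)$ across $(0,v)$.
- The point $(v,1)$ has $y'=\theta$ and is $x$-linked to its predecessor.

This proves the claim.

**STEP 2: Prices.**

Put $\sigma_i=2im$ and $H=\max_iz_i$. Let $T'$ be the least integer with $T'\ge\sigma_K+2$ and $T'\equiv1\pmod w$, and let $T=T'+w$. Windows $1,\dots,T'$ are exactly those that avoid $T$.

For $s\le T'$ and $t\in I_s$, we define a price $\mu_{st}\in[0,H]$. The two ends $t=s$ and $t=s+m$ have price zero. All other pairs have price $H$, except for three *marked pairs* for each point $i$. With $\sigma=\sigma_i$, these are:

- the $z$-pair $(\sigma,\sigma+2)$, of price $z_i$;
- the $x$-pair, of price $x_i$, which is $(\sigma,\sigma+1)$ if $x_i>0$ and $(\sigma+1,\sigma+m)$ if $x_i=0$;
- the $y$-pair, of price $y_i$, which is $(\sigma+1,\sigma+2)$ if $y_i>0$ and $(\sigma+2,\sigma+m+1)$ if $y_i=0$.

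Because $m\ge3$, no marked pair is an end of its window.

**STEP 3: Types of flights.**

A *type* is a vector $(\alpha_t)_{t<T}$. An interval is *best* for the type in window $s$ if it maximizes $\alpha_t-\mu_{st}$ over $I_s$. We use three kinds.

The *idle type* is $\alpha=0$. Its best intervals are those of price zero.

A *gauge type* is given by indices $i\le j$, a set $R$ of residues modulo $m$, and levels $p_\rho\in[0,H]$ for $\rho\in R$. It has $\alpha_t=p_\rho$ when $t\equiv\rho\in R$ and $\sigma_i\le t\le\sigma_j+m+2$. It has $\alpha_t=-1$ elsewhere. There is one gauge type for each point and one for each link.

| Gauge type | $R$ | Levels |
|---|---|---|
| point $i$ (so $j=i$) | $\{0,1,2\}$ | $p_0=0,\ p_1=x_i,\ p_2=z_i$ |
| $x$-link $i<j$ | $\{0,1\}$ | $p_0=0,\ p_1=x_i$ |
| $y$-link $i<j$ | $\{1,2\}$ | $p_1=0,\ p_2=y_i$ |
| $z$-link $i<j$ | $\{0,2\}$ | $p_0=0,\ p_2=z_i$ |

Call window $s$ *active* for the type if $s\equiv\rho\in R$ and $\sigma_i\le s\le\sigma_j+2$. Both ends of an active window have $\alpha_t-\mu_{st}=p_\rho$. We check that no other interval does better.

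This is clear if $\alpha_t=-1$ or $\mu_{st}=H$. Otherwise $(s,t)$ is a marked pair of a point $l\in[i,j]$, with $t\equiv\rho'\in R$, and we need $p_{\rho'}-p_\rho\le\mu_{st}$. For a point type, equality holds. For an $x$-link, the inequality reads $x_i\le x_l$ if $x_l>0$, and $-x_i\le0$ if $x_l=0$. Both hold by the definition of a link, and there is equality for $l=i$ and $l=j$. The other links are checked in the same way. We have shown:

> (∗) Both ends of every active window are best. So is the interval of each marked pair of points $i$ and $j$ whose two residues lie in $R$.

Finally, there is a *filler type* for each $s\le T'$. Let

$$\Gamma_s=\{t<s:\ t\equiv s-1\ (\mathrm{mod}\ w)\}\ \cup\ \{t\ge s+w:\ t\equiv s\ (\mathrm{mod}\ w)\}.$$

Filler $s$ has $\alpha_t=\mu_{st}+h_s$ on $I_s$, has $\alpha_t=L$ on $\Gamma_s$, and has $\alpha_t=0$ elsewhere. The numbers $h_s$ are chosen below, and $L=2H+\max_s|h_s|$.

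Every interval of window $s$ is best for filler $s$. Every other window $s'\le T'$ contains exactly one member of $\Gamma_s$, and that member is best.

**STEP 4: The instance and a valid inequality.**

Take $w$ copies of the idle type and of each gauge type, $M$ copies in all. Take $J=(w-1)M$ copies of each filler type. Put

$$b=M+J(T'-1)/w,$$

which is an integer. The total number of copies is $M+JT'=wb$.

The non-idle copies are the flights, so $n=wb-w$. Set $a_f=1$, $b_t=b$ for $t<T$, and $b_T=n+1$. Assumptions 1–4 hold. Since $M=O(wK^2)$ and $T=O(wK)$, the size bounds hold too.

For each $s\le T'$, build a *reference schedule* in window $s$ as follows.

1. Place the $w$ copies of the idle type and of each gauge type in best intervals, with at least one copy in every best interval.
2. Use the $J=wM-M$ copies of filler $s$ to raise the load of every interval of $I_s$ to $M$.
3. Place the copies of each filler $s'\ne s$ in the member of $\Gamma_{s'}$ that lies in $I_s$.

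In the third stage, the interval used is congruent modulo $w$ to $s'$ if $s'<s$, and to $s'-1$ if $s'>s$. These values run through $1,\dots,T'-1$, so each interval receives $J(T'-1)/w$ copies. Every interval therefore holds exactly $b$ copies, and every copy is in a best interval.

Let $\alpha_{ft}$ be the type vector of flight $f$. Any schedule in window $s$, padded with the $w$ idle copies, has the same total price $b\sum_t\mu_{st}$. Hence the reference schedule maximizes $\alpha\cdot X$ in that window.

Its value is $g_s+Jh_s+J(T'-1)L$, where $g_s$ does not depend on the numbers $h$ or $L$. Choose $h_s=-g_s/J$. Then all reference schedules have the same value $\nu$.

Choose the $\alpha_{fT}$ so negative that every solution using interval $T$ has value below $\nu$. Every other solution lies in a window $s\le T'$. Thus

$$\alpha\cdot X\le\nu \tag{C.1}$$

is valid for both polytopes. It is tight at all reference schedules (with $Z_s=1$ in the case of $GHB_2^C$). It remains tight when copies of a type are permuted.

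**STEP 5: The facet.**

Let $\alpha'\cdot X+\gamma'\cdot Z\le\nu'$ be any valid inequality that is tight on the face of (C.1); for $GHB_1^C$, take $\gamma'=0$. For each $s\le T'$, the permuted reference schedules maximize $\alpha'\cdot X$ over the transportation polytope of window $s$.

Let $\beta'_{fs}$ and $\mu'_{st}\ge0$ be optimal dual values for its assignment and capacity constraints. Complementary slackness gives two facts.

- If $\mu_{st}=0$, then $\mu'_{st}=0$, because the reference schedule leaves an idle slot in $t$.
- If $t$ is best for a gauge flight $f$, then $\alpha'_{ft}=\beta'_{fs}+\mu'_{st}$, because some permuted reference schedule puts $f$ in $t$.

Let $x_i',y_i',z_i'$ be the values of $\mu'$ at the marked pairs of point $i$. They vanish wherever $x_i,y_i,z_i$ vanish.

Fix a gauge flight $f$. By (∗), every active window $s$ satisfies $\alpha'_{fs}=\beta'_{fs}=\alpha'_{f,s+m}$. So for each $\rho\in R$, these quantities have a common value $p'_\rho$ over all active windows $s\equiv\rho$. Each marked pair $(s,t)$ in (∗), with $s\equiv\rho$ and $t\equiv\rho'$, then gives

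$$\mu'_{st}=p'_{\rho'}-p'_\rho.$$

For the type of point $i$, this yields

$$p_1'-p_0'=x_i',\qquad p_2'-p_1'=y_i',\qquad p_2'-p_0'=z_i'.$$

(When $x_i$ or $y_i$ is zero, its marked pair is reversed, but both sides of that equation are zero.) Hence $z_i'=x_i'+y_i'$. For a link type, it shows that the two linked coordinates are equal. The claim of Step 1 now gives $x_i'=\theta x_i$ for all $i$.

Let $i$ be the index of the final point $(N_j,0)$ in the list for $N_j$. Let $f_j$ be a flight of that point's type, and let $t_j=\sigma_i$. Then

$$\alpha'_{f_j,t_j+1}-\alpha'_{f_j,t_j}=p_1'-p_0'=\theta N_j\qquad(1\le j\le r). \tag{C.2}$$

By the remark after Theorem 2, the affine hull of $GHB_2^C$ is given by the assignment equations. The same is then true of its projection $GHB_1^C$. These equations contribute nothing to the differences in (C.2).

In either polytope, (C.1) is a nonnegative combination of facet inequalities that are tight on its face, plus a combination of assignment equations. Each of these facet inequalities satisfies (C.2) for some $\theta$. Since (C.1) itself has $\theta=1$, at least one of them has $\theta>0$. Its other representations differ only by positive scaling and assignment equations, so this is the required facet. •
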